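# When can we tell whether AI helps humans make better decisions?

Claude

*Autonomous unpublished manuscript*

## Identification and sharp bounds for general decisions, outcomes, and losses

### Abstract

People who receive AI recommendations often choose among more than two options, using information that the analyst never sees. Ben-Michael et al. (2024) showed how to compare human-alone, human-with-AI, and AI-alone systems when only the provision of the recommendation is randomized. Their results require a binary decision, a binary outcome, and a loss that depends on one potential outcome. Under the same design, we allow any finite set of decisions, arbitrary outcomes, and losses that involve all potential outcomes. We characterize the losses for which the effect of providing AI is identified. For finite outcomes, the largest possible width of the identified set is exactly four times the distance from the loss to this class. We then derive sharp bounds on every contrast among the three systems for every additive counterfactual loss, with explicit formulas in two leading cases. The bounds improve on the earlier ones even in the binary setting, where they can shrink an interval of length one to a point. Finally, we give finite-sample confidence bounds that converge to the sharp bounds.

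## 1 Introduction

Judges, physicians, and loan officers increasingly decide with an algorithmic recommendation in front of them. To learn whether this practice is worthwhile, one must compare three systems: the human alone, the human with AI, and the AI alone. The comparison is difficult because the decision determines which potential outcome is seen (Lakkaraju et al., 2017).

Ben-Michael et al. (2024) study a single-blinded design that randomizes the provision of the recommendation and places no restriction on how humans decide. Their Theorem 1 identifies the difference in classification risk between the two human systems. Their Theorem 3 bounds the difference between the AI-alone system and either human system, and states that the bounds are sharp. They leave non-binary decisions, non-binary outcomes, and joint potential outcomes to future research.

In this paper, we strengthen both theorems in these three directions while keeping the design unchanged.

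First, the effect of providing AI is identified if and only if the loss is a function of the decision and its realized outcome, plus a term that does not involve the decision. We also determine exactly how wide the identified set can be when this condition fails (Theorem 1).

Second, we obtain sharp bounds on every contrast among the three systems for every additive counterfactual loss (Theorem 2). With $K$ decisions, the bound for each covariate value solves an unconstrained convex problem in $K(K-1)$ variables, whatever the outcome space. A comparison with the AI-alone system needs only $K$ variables. The earlier bounds correspond to setting these variables to zero, which is valid but not always sharp.

Third, we solve the problem explicitly in two cases. One is the evaluation of the AI-alone system under any loss in the identified class (Theorem 3). The other is any contrast under a baseline loss with ordered decisions, such as levels of bail (Theorem 4).

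### 1.1 Two examples from pretrial decisions

Let $D=0$ denote release, $D=1$ cash bail, $Y=1$ misconduct, and $Z=1$ provision of the recommendation. Suppose that the AI always recommends release and that an experiment yields the following distribution.

| | $D=0,Y=0$ | $D=0,Y=1$ | $D=1,Y=0$ | $D=1,Y=1$ |
|---|---|---|---|---|
| $Z=0$ | $1/2$ | $0$ | $1/2$ | $0$ |
| $Z=1$ | $1/2$ | $0$ | $0$ | $1/2$ |

*Table 1: A hypothetical distribution of decisions and outcomes in each arm.*

The earlier bounds place the misclassification rate of the AI minus that of the judge in $[-1/2,1/2]$. However, nobody can receive cash bail in both arms, since that person's outcome under cash bail would have to be both 0 and 1. Everyone is therefore released in some arm, and no released person commits misconduct. Hence the AI makes no errors, and the difference is exactly $-1/2$.

Next, suppose that bail can be low or high, and that the judge sets each level for half of the cases in both arms. The outcome under release is then never seen. The recommendation might have moved every high bail from a safe arrestee to a risky one, or the reverse, without changing the data. Thus, with three decisions, even the comparison of the two human systems can fail to be identified.

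### 1.2 Related literature

Our work draws on three areas: counterfactual losses, instrumental variable bounds, and selective labels.

Closest to our question are Koch and Imai (2025) and Imai et al. (2026). The former show that, when the *decision* is unconfounded, risk differences are identified exactly for additive losses. The latter use such losses to compare the three systems with multi-valued decisions, again assuming an unconfounded decision. Imai et al. (2023) handle ordinal decisions under monotonicity and further assumptions. We impose neither unconfoundedness of the decision nor monotonicity.

The provision of AI is an instrument for the decision. With two decisions, Theorem 3 reduces to the bounds of Balke and Pearl (1997) for binary outcomes and to those implied by Kitagawa (2021) for continuous outcomes. Our binary Corollary 1 is therefore a consequence of the Balke–Pearl bounds, and we claim only its application to this problem. Song et al. (2024) characterize the joint distribution of categorical potential outcomes through a number of inequalities that is exponential in $K$. Boushehrian et al. (2026) derive analytical bounds on average treatment effects for discrete outcomes. Kolesár et al. (2026) and Tan et al. (2026) bound policy effects for a binary treatment, using linear programming and optimal transport, respectively. Our estimands depend on the joint distribution of multi-valued decisions and potential outcomes, and our outcomes need not be discrete.

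Bounds under selective labels also appear in Rambachan et al. (2022), Chen et al. (2023), and Liu et al. (2026). These papers evaluate or learn an algorithm. In Theorem 4, the human systems themselves choose among several decisions that all hide the label.

Several of our tools are classical. We use the duality between best approximation and annihilating measures, the minimax theorem of Sion (1958), and trimming as in Horowitz and Manski (1995). Theorem 4 uses the monotone selection argument of Topkis (1978), in the spirit of ironing (Myerson, 1981). The idea of basing inference on any feasible dual solution is taken from Ji et al. (2023).

## 2 The Evaluation Framework

In this section, we describe the design and the losses that we consider.

### 2.1 Design and assumptions

Decisions take values in $\mathcal D=\{0,\dots,K-1\}$ with $K\ge2$. Each case has covariates $X$ and an AI recommendation $A\in\mathcal D$, which is shown to the human if $Z=1$. The potential decisions are $D(0)$ and $D(1)$. The potential outcomes are $\mathbf Y=(Y(0),\dots,Y(K-1))$ with $Y(d)\in\mathcal Y_d$. All spaces are standard Borel. If no outcome is recorded under decision $d$, we take $\mathcal Y_d$ to be a single point.

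We observe $Z$, $W=(X,A)$, and the *record* $O=(D,Y)$, where $D=D(Z)$ and $Y=Y(D)$. We maintain the assumption of Ben-Michael et al. (2024).

**Assumption 1 (Single-blinded and unconfounded provision).**

(a) $Z$ affects the outcome only through the decision: $Y(z,d)=Y(d)$.

(b) $Z\perp\!\!\!\perp (A,D(0),D(1),\mathbf Y)\mid X$.

(c) $e(x):=\Pr(Z=1\mid X=x)\in[\eta,1-\eta]$ for some $\eta>0$.

We usually fix $w=(x,a)$ and suppress it. Let $P_z$ be the distribution of $O$ given $Z=z$ and $W=w$. Its part on $\{D=d\}$ is a measure $P_{z,d}$ on $\mathcal Y_d$ with mass $q_z(d)$. We write $|\nu|$ for the mass of a measure. The operations $\wedge$ and $\vee$ take the pointwise minimum and maximum of densities. Define
$$\Omega=P_0\wedge P_1,\qquad \Omega_d=P_{0,d}\wedge P_{1,d},\qquad \Lambda_d=|P_{0,d}\vee P_{1,d}|.$$

### 2.2 Measures of decision-making ability

A loss is a bounded measurable function $\ell(d,\mathbf y)$. The risks of the human-alone ($z=0$), human-with-AI ($z=1$), and AI-alone systems are
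$$R_z=\mathbb E[\ell(D(z),\mathbf Y)],\qquad R_{\rm AI}=\mathbb E[\ell(A,\mathbf Y)].$$
A *contrast* is $\theta=\beta_0R_0+\beta_1R_1+\beta_AR_{\rm AI}$ with $\beta_0+\beta_1+\beta_A=0$.

Two classes of losses play a central role. In both, all components are bounded and measurable.
$$\text{Additive:}\quad \ell(d,\mathbf y)=\varpi(\mathbf y)+\sum_{i\in\mathcal D}\omega_i(d,y_i).$$
$$\text{Reducible:}\quad \ell(d,\mathbf y)=\varpi(\mathbf y)+g(d,y_d).$$
The additive class is due to Koch and Imai (2025). It contains all reducible losses and all *baseline* losses $\ell(d,y_0)$. The two classes coincide when $K=2$. For example, the classification loss has $\ell(0,\mathbf y)=y_0$ and $\ell(1,\mathbf y)=\ell_{01}(1-y_0)$ with $\ell_{01}\ge 0$. It is reducible, with
$$\varpi(\mathbf y)=\ell_{01}(1-y_0),\qquad g(0,y)=(1+\ell_{01})y-\ell_{01},\qquad g(1,y)=0.\tag{1}$$

### 2.3 Sharpness

The *sharp bounds* on $\theta$ are its infimum and supremum over all distributions that satisfy Assumption 1 and reproduce the observed distribution. These distributions form a convex set, so every value strictly between the bounds is attained.

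Call a distribution of $(D(0),D(1),\mathbf Y)$ *feasible at $w$* if $(D(z),Y(D(z)))\sim P_z$ for each $z$. Let $U(w)$ be the supremum of the conditional contrast over feasible distributions. By Lemma S1, the sharp upper bound is $\bar\theta=\mathbb E[U(W)]$. We state upper bounds only, since lower bounds follow by changing signs.

## 3 Identification, Estimation, and Hypothesis Testing

We first characterize point identification, then derive sharp bounds, and finally turn to inference. All proofs are in the appendix.

### 3.1 Comparing the two human systems

Under a reducible loss, the term $\varpi$ cancels from $R_1-R_0$ and what remains is observed. The following theorem shows that identification can arise in no other way. Let $\Delta(\ell)$ be the infimum of $\|\ell-\ell'\|_\infty$ over reducible losses $\ell'$.

**Theorem 1 (Identification of the effect of providing AI).** *Let $\ell$ be any loss, and maintain Assumption 1.*

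*(a) The difference $R_1-R_0$ is identified at every observed distribution if and only if $\ell$ is reducible. In that case,*
$$R_1-R_0=\mathbb E\big[\mathbb E\{g(D,Y)\mid Z=1,X\}-\mathbb E\{g(D,Y)\mid Z=0,X\}\big].$$

*(b) The sharp bounds on $R_1-R_0$ are never more than $4\Delta(\ell)$ apart. Suppose that the outcome spaces are compact metric spaces and $\ell$ is continuous, as holds for finite outcomes. Then there is an observed distribution with $P_0=P_1$ at which the sharp bounds are exactly $\pm2\Delta(\ell)$.*

Theorem 1 of Ben-Michael et al. (2024) is the "if" part of (a) for the loss (1). Part (b) shows that an experiment can display no effect of AI on any observed variable even though AI changes the risk by $2\Delta(\ell)$ in either direction.

### 3.2 Comparing all three systems

#### 3.2.1 Partial identification

Fix an additive loss and a contrast. For a case with $(D(0),D(1))=(j,k)$, the outcome $Y(i)=y$ contributes
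$$h_i(j,k,y)=\beta_0\omega_i(j,y)+\beta_1\omega_i(k,y)+\beta_A\omega_i(a,y).$$
Let $\bar h_i(j,k)=\sup_yh_i(j,k,y)$.

Each case has one record in each arm, and the two records coincide when the two decisions do. The records that the two arms assign to a stratum $(j,k)$ must have equal mass. We enforce this with a *price* $v_{jk}\in\mathbb R$ for each $j\ne k$, and define three functions of a record:
$$\begin{aligned}
\varphi_0^v(j,y)&=\max_{k\ne j}\Big\{h_j(j,k,y)+\sum_{i\ne j,k}\bar h_i(j,k)+v_{jk}\Big\},\\
\varphi_1^v(k,y)&=\max_{j\ne k}\big\{h_k(j,k,y)-v_{jk}\big\},\\
\chi^v(d,y)&=\Big(h_d(d,d,y)+\sum_{i\ne d}\bar h_i(d,d)-\varphi_0^v(d,y)-\varphi_1^v(d,y)\Big)_+ .
\end{aligned}$$

For comparisons with the AI-alone system, we also write $\gamma_i(d,y)=\omega_i(a,y)-\omega_i(d,y)$ and $\bar\gamma_i(d)=\sup_y\gamma_i(d,y)$. For $u\in\mathbb R^K$, let
$$B(d,y)=\gamma_d(d,y)+\sum_{i\ne d}\bar\gamma_i(d),\qquad \lambda^u(k,y)=\min_{d\ne k}\{\bar\gamma_k(d)-\gamma_k(d,y)+u_d\}.$$

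**Theorem 2 (Sharp bounds for additive losses).** *Let Assumption 1 hold and let the loss be additive.*

*(a) The sharp upper bound on any contrast is $\mathbb E[U(W)]$, where*
$$U(w)=\inf_{v\in\mathbb R^{K(K-1)}}J(v),\qquad J(v)=\int\varphi_0^v\,dP_0+\int\varphi_1^v\,dP_1+\int\chi^v\,d\Omega .$$
*The function $J$ is convex.*

*(b) For the contrast $R_{\rm AI}-R_z$, this simplifies to*
$$U(w)=\int B\,dP_z+\inf_{u\in\mathbb R^K}\Big\{\sum_du_dq_z(d)-\int\lambda^u\,dP_{1-z}+\int\big(\lambda^u(k,y)-u_k\big)_+\,d\Omega(k,y)\Big\}.$$

In part (b), the first term is the worst-case bound from arm $z$ alone. The second term is what the other arm adds. For the loss (1), the choice $u=0$ gives the bound of Ben-Michael et al. (2024).

Because part (a) covers all contrasts, it gives the support function of the joint identified set of $(R_1-R_0,\ R_{\rm AI}-R_0)$. With $M$ outcome levels, minimizing $J$ is a linear program with $O(K^2M)$ variables and constraints. By comparison, there are $K^2M^K$ response types. Lemma S2 extends the result to any finite number of arms.

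#### 3.2.2 An explicit formula for reducible losses

For a finite measure $\nu$ and a bounded function $f$, define
$$f^\downarrow_\nu(s)=\inf\{c\in\mathbb R:\nu(f>c)\le s\},\qquad T(f,\nu,s)=\int_0^sf^\downarrow_\nu(r)\,dr .$$
The function $f^\downarrow_\nu$ is the decreasing rearrangement of $f$, and it equals $-\infty$ for $s\ge|\nu|$. For $s\le|\nu|$, the quantity $T(f,\nu,s)$ is the maximum of $\int f\,d\nu'$ over measures $\nu'\le\nu$ of mass $s$.

**Theorem 3 (Sharp bounds on the AI-alone system).** *Let Assumption 1 hold and let the loss be reducible. Put $g_a=g(a,\cdot)$ and*
$$\sigma=\Big(|\Omega_a|+\max_{d\ne a}\Lambda_d-1\Big)_+ .$$
*Then, for the contrast $R_{\rm AI}-R_z$,*
$$U(w)=\int g_a\,d(P_{0,a}\vee P_{1,a})+T(g_a,\Omega_a,\sigma)+(1-\Lambda_a-\sigma)\sup g_a-\int g\,dP_z .$$

The outcomes under decisions that the AI does not recommend enter only through the number $\sigma$, apart from the last term. At least a fraction $\Lambda_d$ of cases receives decision $d$ in some arm. This limits how many cases can receive $a$ in both arms. As a result, the two arms together reveal $Y(a)$ for a fraction of at least $\Lambda_a+\sigma$.

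Now take binary decisions, binary outcomes, and the loss (1). After rearranging, the bounds in Theorem 3 of Ben-Michael et al. (2024) are
$$\begin{aligned}
L_z^\circ&=\mathbb E\Big[(1-A)\big\{(1+\ell_{01})\max_{z'}P_{z'}(0,1)-\ell_{01}\big\}-\textstyle\int g\,dP_z\Big],\\
U_z^\circ&=\mathbb E\Big[(1-A)\big\{1-(1+\ell_{01})\max_{z'}P_{z'}(0,0)\big\}-\textstyle\int g\,dP_z\Big],
\end{aligned}$$
where $P_z(d,y)=\Pr(D=d,Y=y\mid Z=z,W)$.

**Corollary 1 (The binary case).** *Let $\varepsilon_y(w)=(\min_{z'}P_{z'}(0,y)+\Lambda_1-1)_+$. Under Assumption 1, the sharp bounds on $R_{\rm AI}-R_z$ are*
$$L_z^\circ+(1+\ell_{01})\,\mathbb E[(1-A)\varepsilon_1(W)]\qquad\text{and}\qquad U_z^\circ-(1+\ell_{01})\,\mathbb E[(1-A)\varepsilon_0(W)].$$
*The reduction in width is at most $(1+\ell_{01})\Pr(A=0)/2$, and Table 1 attains this value.*

The earlier sharpness argument does not use the fact that $Y(1)$, like $Y(0)$, is common to the two arms. The earlier bounds remain valid. They are also sharp whenever one of $P_{0,1}$ and $P_{1,1}$ dominates the other at every $w$, since then $\sigma=0$ for $a=0$.

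### 3.3 Comparing systems with ordered decisions

We next consider a baseline loss $\ell(d,y)$, where $y$ is the value of $Y(0)$. For $K\ge3$, such a loss is typically not reducible, so Theorem 3 does not apply. An explicit formula is nevertheless available when stricter decisions are better suited to riskier cases.

**Assumption 2 (Ordered loss).** There is a measurable index $\iota:\mathcal Y_0\to\mathbb R$ such that each increment $\delta_j(y)=\ell(j,y)-\ell(j+1,y)$, $1\le j\le K-2$, is a nondecreasing function of $\iota(y)$.

This condition concerns only the loss. It holds in each of the following cases:

- any baseline loss, when $K\le3$;
- any baseline loss with a binary outcome, after relabeling the decisions $1,\dots,K-1$;
- a bounded real outcome, with a loss that is a convex function of $y-d$.

Let $\mu=P_{0,0}\vee P_{1,0}$, $\nu_z=\mu-P_{z,0}$, and $m=1-|\mu|$. If $\beta_z\ge0$, set $d_z=K-1$ and $S_{zj}=\{1,\dots,j\}$. If $\beta_z<0$, set $d_z=1$ and $S_{zj}=\{j+1,\dots,K-1\}$. Let $\tau_{zj}=\sum_{d\in S_{zj}}q_z(d)$, and let $t_{zj}=(\delta_j)^\downarrow_{\nu_z}$. Finally, define
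$$\begin{aligned}
f(y)&=\beta_A\ell(a,y)+\sum_z\beta_z\ell(d_z,y),\\
C&=\int f\,d\mu+\sum_z\beta_z\int\{\ell(0,\cdot)-\ell(d_z,\cdot)\}\,dP_{z,0}+\sum_{z,j}|\beta_z|\,T\big(\delta_j,\nu_z,(\tau_{zj}-m)_+\big),\\
H(y,u)&=f(y)+\sum_{z,j:\ \tau_{zj}>u}|\beta_z|\max\{\delta_j(y),\ t_{zj}(\tau_{zj}-u)\}.
\end{aligned}$$

**Theorem 4 (Explicit bounds for ordered decisions).** *Under Assumptions 1 and 2, every contrast satisfies*
$$U(w)\le C+\int_0^m\sup_{y\in\mathcal Y_0}H(y,u)\,du .\tag{2}$$
*Equality holds if, for each $d\ge1$, one of $P_{0,d}$ and $P_{1,d}$ dominates the other. In particular, it holds when no outcome is recorded under the decisions $d\ge1$. In that case, equality also holds with any finite number of arms, taking $\mu=\bigvee_zP_{z,0}$ and summing over all arms.*

The unknown part of the distribution of $Y(0)$ has mass $m$ and is shared by all arms. The theorem says that its worst case can be found one quantile $u$ at a time. With many arms, such as many judges, each additional arm adds only $K-2$ terms to the sum in $H$.

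As an illustration, suppose that $P_0=P_1$. Let $d(u)$, $0<u<m$, list the decisions $1,\dots,K-1$ in increasing order, with lengths $q_0(1),\dots,q_0(K-1)$. The sharp conditional bounds on $R_1-R_0$ are then
$$\pm\int_0^m\sup_y\{\ell(d(u),y)-\ell(d(m-u),y)\}\,du .$$

### 3.4 Estimation and testing

Consider an additive loss and an experiment with known $e(x)$ and $n$ independent and identically distributed cases. A *certificate* consists of bounded measurable prices $v(w)$ and a measurable function $G(w,o)\in\{0,1\}$. Its score is
$$\psi=\frac{Z}{e(X)}\big\{\varphi_1^v+G\chi^v\big\}+\frac{1-Z}{1-e(X)}\big\{\varphi_0^v+(1-G)\chi^v\big\},$$
evaluated at $(W,O)$.

Fix countable algebras that generate the Borel sets for $W$ and for $(W,O)$. List all certificates in which $v$ takes finitely many rational values and the level sets of $v$ and $G$ lie in these algebras. Let $\psi_1,\psi_2,\dots$ be their scores, and let $b_r>0$ be a known bound on $|\psi_r|$. For $\alpha\in(0,1)$, define
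$$\widehat U_n=\min_{r\le n}\Big\{\frac1n\sum_{i=1}^n\psi_r(Z_i,W_i,O_i)+b_r\sqrt{\frac{2\log\{r(r+1)/\alpha\}}{n}}\Big\}.$$

**Theorem 5 (Confidence bounds).** *Under Assumption 1, every certificate satisfies $\mathbb E[\psi]\ge\bar\theta$. Moreover, $\Pr(\widehat U_n\ge\bar\theta)\ge1-\alpha$ for every $n$, and $\widehat U_n\to\bar\theta$ in probability.*

Rejecting $H_0:\theta\ge0$ when $\widehat U_n<0$ is therefore a level-$\alpha$ test. Its power tends to one whenever $\bar\theta<0$. No margin or smoothness condition is needed. In practice, one may instead learn a single certificate on a separate sample. A poorly learned certificate makes the bound looser, but it remains valid.

## 4 Concluding Remarks

We have characterized the losses for which randomizing the provision of AI identifies its effect on decision quality. We have also derived sharp bounds on all comparisons among the three systems under additive losses. These bounds carry over to policy choice. By Lemma S1, a rule that follows the AI with probability $\pi(W)$ has worst-case excess risk over the human alone equal to $\mathbb E[\pi(W)U(W)]$, with $U$ computed for $R_{\rm AI}-R_0$.

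Some questions remain. For non-additive losses, Theorem 1 gives the worst-case width but not the bounds at a given distribution. Theorem 5 gives no rate of convergence. Finally, we have not analyzed experimental data, so the size of the improvement in applications is still to be measured.

# Supplementary Appendix

## S1 Useful Lemmas

Both lemmas allow any finite set $\mathcal Z$ of arms, each assigned with positive probability. A *stratum* is a value $s\in\mathcal D^{\mathcal Z}$ of $S=(D(z))_{z\in\mathcal Z}$.

**Lemma S1.** *Let $h(w,s,\mathbf y)$ be bounded and measurable. Let $U(w)$ be the supremum of $\int h(w,\cdot)\,dQ$ over distributions $Q$ feasible at $w$. Under Assumption 1, the sharp upper bound on $\mathbb E[h(W,S,\mathbf Y)]$ is $\mathbb E[U(W)]$.*

For the second lemma, fix $w$. Let $h(s,\mathbf y)=\sum_kh_k(s,y_k)$ with each $h_k$ bounded and measurable, and put $\bar h_k(s)=\sup_yh_k(s,y)$. Write $k\in s$ if $s_z=k$ for some $z$. Let $p_z$ be the density of $P_z$ with respect to $\bar P=\sum_zP_z$. For a record $o=(k,y)$, define
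$$\Pi(o)=\Big\{(\pi_s)_{s\ni k}:\ \pi_s\ge0,\ \sum_{s:\,s_z=k}\pi_s=p_z(o)\text{ for all }z\Big\}.$$
Let $V$ be the set of real arrays $(v_{k,s})_{k\in s}$ with $\sum_{k\in s}v_{k,s}=\sum_{k\notin s}\bar h_k(s)$ for every $s$.

**Lemma S2.** *If a feasible distribution exists, then*
$$\sup_{Q\text{ feasible}}\int h\,dQ=\inf_{v\in V}\int\max_{\pi\in\Pi(k,y)}\sum_{s\ni k}\pi_s\{h_k(s,y)+v_{k,s}\}\,d\bar P(k,y).$$

## S2 Proofs

### S2.1 Proof of Lemma S1

Assumption 1 implies $Z\perp\!\!\!\perp(S,\mathbf Y)\mid W$. Hence the conditional distribution of $(S,\mathbf Y)$ is feasible at almost every $w$, and the bound is valid.

For the converse, note that the set of pairs $(w,Q)$ with $Q$ feasible at $w$ is Borel. So is the bounded function $(w,Q)\mapsto\int h(w,\cdot)\,dQ$. For such a set and function, the supremum over $Q$ is universally measurable, and for each $\epsilon>0$ there is a universally measurable $\epsilon$-optimal selection $w\mapsto Q_w$ (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Modify this selection on a null set to make it Borel.

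Draw $(Z,W)$ from its observed distribution, and then draw $(S,\mathbf Y)$ from $Q_W$. This reproduces the observed distribution. It satisfies Assumption 1 because $Z\perp\!\!\!\perp A\mid X$ holds in the observed distribution. The resulting mean of $h$ is at least $\mathbb E[U(W)]-\epsilon$. $\square$

### S2.2 Proof of Lemma S2

Each $\Pi(o)$ is a bounded polytope. It is nonempty because, for each $z$, some stratum has decision $k$ in arm $z$ only.

Let $\mathcal C$ be the set of measurable maps $\pi$ with $\pi(o)\in\Pi(o)$ almost everywhere, setting $\pi_s(k,y)=0$ for $k\notin s$. This is a closed, bounded, convex subset of a finite product of copies of $L^2(\bar P)$. It is therefore weakly compact. Define
$$F(\pi,v)=\int\sum_{s\ni k}\pi_s(k,y)\{h_k(s,y)+v_{k,s}\}\,d\bar P(k,y).$$

For each $k$, the constraint matrix of $\Pi(k,y)$ does not depend on $y$. Taking the first optimal basic feasible solution, in a fixed order of bases, thus gives a measurable pointwise maximizer. Hence the right side of the lemma equals $\inf_v\max_\pi F$.

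The function $F$ is affine and continuous in each argument, using the weak topology for $\pi$. Both domains are convex and $\mathcal C$ is compact. Sion's minimax theorem therefore gives $\inf_v\max_\pi F=\max_\pi\inf_vF$.

Let $M_{k,s}=\int_{\{D=k\}}\pi_s\,d\bar P$. Call $\pi$ *balanced* if, for every $s$, the masses $M_{k,s}$ with $k\in s$ have a common value $M_s$. If $\pi$ is not balanced, then $\inf_vF=-\infty$, since we can raise one price in a stratum and lower another by the same amount. If $\pi$ is balanced, then for all $v\in V$,
$$F(\pi,v)=F^*(\pi):=\sum_s\Big\{\sum_{k\in s}\int_{\{D=k\}}\pi_sh_k(s,\cdot)\,d\bar P+M_s\sum_{k\notin s}\bar h_k(s)\Big\}.$$
It remains to show that the supremum of $\int h\,dQ$ equals the maximum of $F^*$ over balanced $\pi$.

Given a feasible $Q$, let $\pi_s(k,\cdot)$ be the density of $Q(S=s,Y(k)\in\cdot)$ for $k\in s$. Then $\pi\in\mathcal C$ is balanced, and $\int h\,dQ\le F^*(\pi)$.

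Conversely, let $\pi$ be balanced. For any arm $z$, we have $\sum_sM_s=\sum_k\sum_{s:s_z=k}M_{k,s}=1$. Draw $S=s$ with probability $M_s$. For $k\in s$, draw the $Y(k)$ independently with densities $\pi_s(k,\cdot)/M_s$. For $k\notin s$, set $Y(k)$ to a point at which $h_k(s,\cdot)\ge\bar h_k(s)-\epsilon$. The constraints defining $\Pi$ make this distribution feasible, and its mean of $h$ is at least $F^*(\pi)-K\epsilon$. $\square$

### S2.3 Proof of Theorem 1

**(a)** If $\ell$ is reducible, then
$$R_1-R_0=\mathbb E[g(D(1),Y(D(1)))]-\mathbb E[g(D(0),Y(D(0)))].$$
Assumption 1 gives the stated formula.

Conversely, suppose that the difference is always identified. Fix $\mathbf y^*$. Subtracting the reducible loss $\ell(d,\mathbf y^*)$, we may assume that $\ell(d,\mathbf y^*)=0$ for all $d$. Let $\mathbf y^{[i]}$ agree with $\mathbf y$ in coordinate $i$ and with $\mathbf y^*$ elsewhere. Put $F_{jk}=\ell(k,\cdot)-\ell(j,\cdot)$.

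Take $W$ constant and $(D(0),D(1))\equiv(j,k)$ with $j\ne k$. The observed distribution then depends only on the marginal distributions of $Y(j)$ and $Y(k)$. These marginals are the same under an equal mixture of $\mathbf y$ and $\mathbf y^*$ as under an equal mixture of $\mathbf y^{[j]}$ and $\mathbf y^{[k]}$. Therefore,
$$F_{jk}(\mathbf y)=F_{jk}(\mathbf y^{[j]})+F_{jk}(\mathbf y^{[k]}).\tag{S1}$$

For $k\ge2$, (S1) gives $F_{1k}(\mathbf y^{[0]})=0$, so $F_{0k}(\mathbf y^{[0]})=F_{01}(\mathbf y^{[0]})$. Define $g(0,y_0)=-F_{01}(\mathbf y^{[0]})$, and $g(k,y_k)=F_{0k}(\mathbf y^{[k]})$ for $k\ge1$. Then (S1) with $j=0$ reads
$$\ell(k,\mathbf y)-g(k,y_k)=\ell(0,\mathbf y)-g(0,y_0).$$
Taking $\varpi$ to be the right side shows that $\ell$ is reducible.

**(b)** Replacing $\ell$ with a reducible $\ell'$ changes $R_1-R_0$ by at most $2\|\ell-\ell'\|_\infty$ and makes it identified. The width is thus at most $4\Delta(\ell)$.

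If $\Delta(\ell)=0$, any distribution with $D(0)=D(1)$ proves the second claim. Otherwise, let $\Delta_c\ge\Delta(\ell)>0$ be the distance from $\ell$ to the subspace of reducible losses with continuous $\varpi$ and $g$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates this subspace and integrates $\ell$ to $\Delta_c$.

Since this measure annihilates constants, it equals $(M^+-M^-)/2$ for probability measures $M^\pm$ on pairs $(d,\mathbf y)$. Since it annihilates every continuous $\varpi$ and $g$, the measures $M^\pm$ induce the same distribution of $\mathbf y$ and the same distribution of $(d,y_d)$.

Draw $\mathbf Y$ from the common marginal, and draw $D^\pm$ given $\mathbf Y$ so that $(D^\pm,\mathbf Y)\sim M^\pm$. Take $W$ constant. The choices $(D(0),D(1))=(D^-,D^+)$ and $(D(0),D(1))=(D^+,D^-)$ yield the same observed distribution, with $P_0=P_1$. They give $R_1-R_0=2\Delta_c$ and $-2\Delta_c$, respectively. The bound on the width forces $\Delta_c=\Delta(\ell)$, so these two values are the sharp bounds. $\square$

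### S2.4 Proof of Theorem 2

**(a)** The term $\varpi$ cancels from any contrast, so Lemmas S1 and S2 apply. We parametrize $V$ as follows. For $s=(j,k)$ with $j\ne k$, set
$$v_{j,s}=\sum_{i\ne j,k}\bar h_i(j,k)+v_{jk},\qquad v_{k,s}=-v_{jk}.$$
For $s=(d,d)$, the only choice is $v_{d,s}=\sum_{i\ne d}\bar h_i(d,d)$.

An element of $\Pi(d,y)$ puts some mass $t\in[0,\min(p_0,p_1)]$ on $(d,d)$. It spreads $p_0-t$ over the strata $(d,k)$ with $k\ne d$, and $p_1-t$ over the strata $(j,d)$ with $j\ne d$. Maximizing over the spreads and then over $t$ gives
$$p_0\varphi_0^v+p_1\varphi_1^v+\min(p_0,p_1)\chi^v,$$
whose integral is $J(v)$. The integrand is a maximum of affine functions of $v$, so $J$ is convex.

**(b)** By symmetry, take $z=0$, so that $h_i(j,k,y)=\gamma_i(j,y)$. With $u_{jk}=v_{jk}-\bar\gamma_k(j)$, we have
$$\varphi_0^v(j,y)=B(j,y)+\max_{k\ne j}u_{jk},\qquad \varphi_1^v(k,y)=-\min_{j\ne k}\{\bar\gamma_k(j)-\gamma_k(j,y)+u_{jk}\},$$
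and $\chi^v=(B-\varphi_0^v-\varphi_1^v)_+$.

Raise each $u_{jk}$ to $u_j=\max_{k\ne j}u_{jk}$. This leaves $\varphi_0^v$ unchanged and does not increase $\varphi_1^v$. Because $\Omega\le P_1$, the objective is nondecreasing in $\varphi_1^v$. We may therefore restrict attention to $u_{jk}=u_j$. Then $\varphi_1^v=-\lambda^u$ and $\chi^v(k,y)=(\lambda^u(k,y)-u_k)_+$, which gives the formula. $\square$

### S2.5 Proof of Theorem 3

The conditional contrast is $\mathbb E[g_a(Y(a))]-\int g\,dP_z$, so it suffices to bound the first term. Let $n_d=q_0(d)+q_1(d)$, which equals $\Lambda_d+|\Omega_d|$.

*Validity.* For a feasible distribution, let $\kappa_d=\Pr(D(0)=D(1)=d,\ Y(d)\in\cdot)$. Then $\kappa_d\le\Omega_d$. The event that some arm chooses $d$ has probability $n_d-|\kappa_d|\ge\Lambda_d$. For $d\ne a$, this event is disjoint from $\{D(0)=D(1)=a\}$, so $|\kappa_a|\le1-\Lambda_d$. It follows that
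$$\max(0,n_a-1)\le|\kappa_a|\le k_a:=|\Omega_a|-\sigma .\tag{S2}$$

On the event that some arm chooses $a$, the distribution of $Y(a)$ is
$$P_{0,a}+P_{1,a}-\kappa_a=(P_{0,a}\vee P_{1,a})+(\Omega_a-\kappa_a).$$
Writing $s=|\Omega_a-\kappa_a|$, which is at least $\sigma$, we obtain
$$\mathbb E[g_a(Y(a))]\le\int g_a\,d(P_{0,a}\vee P_{1,a})+T(g_a,\Omega_a,s)+(1-\Lambda_a-s)\sup g_a .$$
The right side is nonincreasing in $s$, so the inequality holds with $s=\sigma$.

*Sharpness.* Choose $\kappa_a\le\Omega_a$ of mass $k_a$ so that $\Omega_a-\kappa_a$ attains $T(g_a,\Omega_a,\sigma)$. Let $d^*$ maximize $n_d$ over $d\ne a$, and set $k_{d^*}=(n_{d^*}+k_a-1)_+$. Since $k_a\le1-\Lambda_{d^*}$, we have $k_{d^*}\le|\Omega_{d^*}|$. Choose any $\kappa_{d^*}\le\Omega_{d^*}$ of this mass. For all other $d$, set $\kappa_d=0$ and $k_d=0$.

The remaining decision masses $q_z(d)-k_d$ are nonnegative and sum to $N=1-k_a-k_{d^*}$ in each arm. We need a coupling of them that puts no mass on the diagonal. By the weighted form of Hall's theorem, one exists if $n_d-2k_d\le N$ for every $d$. (A set of two or more decisions in one arm can be matched to every decision in the other, so only singletons impose a condition.) There are two cases.

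- If $k_{d^*}>0$, the condition holds with equality at $d^*$. The nonnegative numbers $n_d-2k_d$ sum to $2N$, so it also holds at every other $d$.
- If $k_{d^*}=0$, then $n_d\le n_{d^*}\le1-k_a=N$ for $d\ne a$. For $d=a$, the condition is $n_a-1\le k_a$. This follows from (S2), because a feasible distribution exists.

We now construct the distribution. With probability $k_d$, let both arms choose $d$, and draw $Y(d)$ from $\kappa_d/k_d$. Otherwise, draw two distinct decisions from the coupling. If arm $z$ receives decision $d$, draw $Y(d)$ from the normalization of $P_{z,d}-\kappa_d$. Whenever $Y(a)$ has not been assigned, set it to an $\epsilon$-maximizer of $g_a$. Assign the remaining outcomes arbitrarily. This distribution is feasible and comes within $\epsilon$ of the bound. $\square$

### S2.6 Proof of Corollary 1

If $a=1$, then $g_a=0$ and the conditional contrast is identified. Let $a=0$. Replacing $\sigma$ with $0$ in Theorem 3 gives the integrand of $U_z^\circ$. The actual value of $\sigma$ lowers it by
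$$\sigma\sup g_0-T(g_0,\Omega_0,\sigma)=(1+\ell_{01})\big(\sigma-\Omega_0(\{1\})\big)_+=(1+\ell_{01})\varepsilon_0 .$$
Applying the theorem to $-g$ gives the lower bound.

Since $\Lambda_1\le1$, we have $\varepsilon_0+\varepsilon_1\le\sigma\le|\Omega_0|$. Since $\Lambda_1\le q_0(1)+q_1(1)\le2(1-|\Omega_0|)$, we also have $\sigma\le1-|\Omega_0|$. Thus $\varepsilon_0+\varepsilon_1\le1/2$. In Table 1, $\varepsilon_0=1/2$. $\square$

### S2.7 Proof of Theorem 4

Steps 1 to 3 concern only $Y(0)$ and the decisions, and they apply to any finite number of arms. Step 4 adds the other outcomes.

*Step 1: the best decisions for a given distribution of $Y(0)$.* The distribution of $Y(0)$ dominates each $P_{z,0}$. It therefore equals $\mu+\rho$ for a measure $\rho$ of mass $m$. Its part on $\{D(z)\ne0\}$ is $\nu_z+\rho$. In particular, $\tau_{zj}\le|\nu_z|+m$.

For $d\ge1$, telescoping gives
$$\beta_z\ell(d,y)=\beta_z\ell(d_z,y)+|\beta_z|\sum_j\delta_j(y)\mathbf 1\{d\in S_{zj}\}.$$
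The conditional contrast is therefore at most
$$\Theta(\rho)=\sum_z\beta_z\int\{\ell(0,\cdot)-\ell(d_z,\cdot)\}\,dP_{z,0}+\int f\,d(\mu+\rho)+\sum_{z,j}|\beta_z|\,T(\delta_j,\nu_z+\rho,\tau_{zj}).$$

Every $\rho$ of mass $m$ attains this value. To see this, draw $Y(0)\sim\mu+\rho$. Separately in each arm, set $D(z)=0$ with probability $dP_{z,0}/d(\mu+\rho)$. Sort the remaining cases by decreasing $\iota$, breaking ties at random. Assign them decisions with masses $q_z(d)$, in the order $1,\dots,K-1$ if $\beta_z\ge0$ and in the reverse order otherwise. By Assumption 2, each set $S_{zj}$ then receives the cases with the largest values of $\delta_j$.

*Step 2: rewriting $\Theta(\rho)$.* Let $\Gamma$ be any measure on $\mathcal Y_0\times(0,m)$ whose marginals are $\rho$ and Lebesgue measure, and under which $\iota(y)$ is a nonincreasing function of $u$. Sorting $\rho$ by decreasing $\iota$ produces such a measure. Under $\Gamma$, we have $\delta_j(y)=\xi_j(u)$ almost everywhere, where $\xi_j=(\delta_j)^\downarrow_\rho$.

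Fix $z$ and $j$ and drop the subscripts. A measure dominated by $\nu+\rho$ splits into a part dominated by $\nu$ and a part dominated by $\rho$. Writing $r$ for the mass of the second part,
$$\begin{aligned}
T(\delta,\nu+\rho,\tau)&=\max_{0\le r\le\tau\wedge m}\Big\{\int_0^r\xi(u)\,du+\int_0^{\tau-r}t(s)\,ds\Big\}\\
&=T(\delta,\nu,(\tau-m)_+)+\max_{0\le r\le\tau\wedge m}\Big\{\int_0^r\xi(u)\,du+\int_r^{\tau\wedge m}t(\tau-u)\,du\Big\}\\
&=T(\delta,\nu,(\tau-m)_+)+\int_0^{\tau\wedge m}\max\{\xi(u),t(\tau-u)\}\,du .
\end{aligned}$$
Infeasible values of $r$ contribute $-\infty$. The last equality holds because $\xi(u)$ is nonincreasing and $t(\tau-u)$ is nondecreasing in $u$. Summing over $z$ and $j$ gives
$$\Theta(\rho)=C+\int H\,d\Gamma .\tag{S3}$$
This proves (2).

*Step 3: attaining the pointwise supremum.* For $u<u'$, we claim that $H(y,u)-H(y,u')$ is a nondecreasing function of $\iota(y)$. Consider each term, apart from its factor $|\beta_z|$.

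- If $\tau>u'$, the term contributes $\max(\delta,c)-\max(\delta,c')$, where $c=t(\tau-u)\le c'=t(\tau-u')$.
- If $u<\tau\le u'$, it contributes $\max(\delta,c)$.
- If $\tau\le u$, it contributes zero.

Each expression is nondecreasing in $\delta$, which proves the claim.

List a finite set $E\subset\mathcal Y_0$ in nondecreasing order of $\iota$. Let $y_E(u)$ be the last maximizer of $H(\cdot,u)$ in the list. Suppose that $u<u'$ and that $y'=y_E(u')$ comes after $y=y_E(u)$. Then
$$H(y',u)-H(y,u)\ge H(y',u')-H(y,u')\ge0,$$
which contradicts the choice of $y$. Hence $\iota(y_E(u))$ is nonincreasing in $u$.

The image of Lebesgue measure under $u\mapsto(y_E(u),u)$ is thus an admissible $\Gamma$ for its own first marginal $\rho$. By (S3) and Step 1, the value $C+\int_0^m\max_{y\in E}H(y,u)\,du$ is attained.

The function $H$ is bounded, and it depends continuously on $y$ through the vector $(\ell(d,y))_{d\in\mathcal D}$. Let $E$ increase to a countable set whose loss vectors are dense among all loss vectors. Then $\max_{y\in E}H(y,u)$ increases to $\sup_yH(y,u)$ for every $u$. Monotone convergence gives the right side of (2).

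*Step 4: the other outcomes.* If $\mathcal Y_d$ is a single point for each $d\ge1$, nothing remains to be done. Otherwise, there are two arms. Fix $d\ge1$ and suppose, without loss of generality, that $P_{0,d}\le P_{1,d}$.

On $\{D(0)=d\}$, draw $Y(d)$ from the normalization of $P_{0,d}$. On $\{D(1)=d\ne D(0)\}$, draw it from the normalization of the nonnegative measure
$$P_{1,d}-\Pr(D(1)=d\mid D(0)=d)\,P_{0,d},$$
where the second term is zero if $q_0(d)=0$. Elsewhere, assign $Y(d)$ arbitrarily. This reproduces $P_{0,d}$ and $P_{1,d}$ and does not change the contrast. $\square$

### S2.8 Proof of Theorem 5

For any certificate,
$$\mathbb E[\psi\mid W]=\int\varphi_0^v\,dP_0+\int\varphi_1^v\,dP_1+\int\chi^v\{Gp_1+(1-G)p_0\}\,d\bar P\ \ge\ J(v(W)).$$
Equality holds for $G=\mathbf 1\{p_1<p_0\}$, where the densities are chosen jointly measurable in $(w,o)$. By Theorem 2, $\mathbb E[\psi]\ge\bar\theta$.

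We next show that $\inf_r\mathbb E[\psi_r]=\bar\theta$. Enumerate the rational price vectors as $v^1,v^2,\dots$. Since $J$ is continuous, $\min_{i\le N}J(v^i)$ decreases to $U(w)$. By bounded convergence, some measurable $v(w)$ with finitely many rational values has $\mathbb E[J(v(W))]\le\bar\theta+\epsilon$. The level sets of this $v$ and of the optimal $G$ can be approximated in probability by sets in the generating algebras. Doing so changes a uniformly bounded score only on an event of arbitrarily small probability. This proves the claim.

By Hoeffding's inequality and a union bound, for every $\epsilon\ge0$,
$$\Pr(\widehat U_n<\bar\theta-\epsilon)\le\sum_{r\ge1}\frac{\alpha}{r(r+1)}\exp\Big(-\frac{n\epsilon^2}{2b_r^2}\Big).$$
For $\epsilon=0$, the sum equals $\alpha$, which gives the coverage statement. For $\epsilon>0$, it tends to zero by dominated convergence. Finally, the law of large numbers gives $\limsup_n\widehat U_n\le\inf_r\mathbb E[\psi_r]=\bar\theta$ almost surely. $\square$
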